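# THE GAUSSIAN LAW FOR STATISTICAL FUNCTIONS WITHOUT LINEARIZATION

Claude

*Autonomous unpublished manuscript*

*(case of independent observations and a Hilbert norm)*

In his Istanbul thesis,[1] Y. Garti extended to observations in $\mathbb R^k$ a theorem of von Mises[2] on the limit law of statistical functions. We first recall it.

Let $X_1,\dots,X_n$ be independent, let $S_n$ be their empirical distribution, and let $V_n$ be the mean of their distributions. Let $f\{V\}$ be twice differentiable on a convex set of distributions. Suppose that the variables $f'\{V_n,X_i\}$, whose variances add up to $s_n^2$, obey the central limit theorem. Suppose also that the second derivative in the direction $S_n-V_n$ is bounded by $\int\psi\,(S_n-V_n)^2dx$, where

$$\frac1{s_n}\int\psi\,V_n(1-V_n)\,dx\to0 .$$

Then $n[f\{S_n\}-f\{V_n\}]/s_n$ is asymptotically standard normal.

The last condition makes the *trace* of the covariance of $S_n$ in $L^2(\psi)$ so small that $f\{S_n\}$ is almost linear. Later refinements also need a dominant linear term. This is so for the Berry–Esseen bounds of Chen and Shao and of Pinelis and Molzon,[3] for the limit theorem of Flenghi and Jourdain,[4] and for the optimal bound of Jing, Liu, Wang and Zhou for symmetric statistics of fixed order.[5] It is also so for the bias-corrected estimators of Koltchinskii and Li and of Chang and Kuchibhotla.[6]

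Without a dominant linear term, Gaussian limits are known for quadratic statistics[7] and, through second order Poincaré inequalities, for smooth functions of Gaussian variables.[8] There are also general bounds for functions of independent variables,[9] which leave certain variances to be estimated in each case.

We treat here all statistics of the form

$$T=f\{S_n\},\qquad f\{V\}=\int\alpha\,dV+F\Big(\int\Theta\,dV\Big),\tag{1}$$

where $\Theta$ takes values in a Hilbert space, $\alpha(X_i)$ has two moments and $\Theta(X_i)$ has four. The function $F$ is Borel and bounded on bounded sets, and need not be differentiable. We prove that the Kolmogorov distance $D$ from $(T-ET)/\sigma$ to the Gaussian law, where $\sigma^2=\operatorname{Var}T$, satisfies

$$D\le C\Big(\beta+\frac{\omega(\sqrt{\lambda+\kappa})}{\sigma}\Big).$$

Here $C$ is absolute, $\omega$ is the second modulus of smoothness of $F$, and $\beta$ is a Lindeberg ratio. The trace has been replaced by the *largest eigenvalue* $\lambda$ and a fourth moment term $\kappa$. The linear part of $T$ may be dominant, comparable to the rest, or absent. Three complements are proved.

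- If the second term of the bound tends to zero and the projections of $T$ on single observations are uniformly negligible, Lindeberg's condition is necessary as well as sufficient (5.1).
- Garti's theorem follows, when his bound on the second derivative is assumed in all directions of the convex set and his condition on $f'$ is taken to be Lindeberg's (5.3).
- Take a function with Lipschitz gradient of $d$ standardized sample moments, under the moment and variance conditions of 5.4.1. The worst error is then of the exact order $\min(1,n^{-1/2}+d/n)$, whereas the trace condition requires $d=o(\sqrt n)$. The exact order is also found for every smoothness exponent in $(1,2]$.

To my knowledge the bound is new even for functions with Lipschitz gradient. The proof takes from [9] Chatterjee's covariance identity and a monotonicity device of Shao and Zhang. The estimates that make these tools sufficient are in §2.

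---

[1] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, thesis, Istanbul; arXiv, July 2021.

[2] R. von Mises, Ann. Inst. H. Poincaré 6 (1936), 185–212.

[3] L. H. Y. Chen and Q.-M. Shao, Bernoulli 13 (2007); I. Pinelis and R. Molzon, Electron. J. Stat. 10 (2016).

[4] R. Flenghi and B. Jourdain, arXiv:2204.06482.

[5] B.-Y. Jing, Y. Liu, S. Wang and W. Zhou, arXiv:2610.02724.

[6] V. Koltchinskii and M. Li, arXiv:2310.16129; W. Chang and A. K. Kuchibhotla, arXiv:2604.01470.

[7] P. Hall, J. Multivariate Anal. 14 (1984); P. de Jong, Probab. Theory Related Fields 75 (1987).

[8] S. Chatterjee, Probab. Theory Related Fields 143 (2009); A. Vidotto, arXiv:1706.06985.

[9] S. Chatterjee, Ann. Probab. 36 (2008); R. Lachièze-Rey and G. Peccati, Ann. Appl. Probab. 27 (2017); Q.-M. Shao and Z.-S. Zhang, Ann. Probab. 47 (2019), and *Berry–Esseen bounds for functionals of independent random variables*, Stochastic Process. Appl. (2025).

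---

**Definitions**

$H$ is a real separable Hilbert space. The letter $C$ denotes absolute constants, $|Y|_p$ is the $L^p$ norm of a real random variable, and $\Phi$ is the standard normal distribution function. In limit statements all the data may depend on $n$.

For a statistic (1) put

$$\xi_i=\frac{\alpha(X_i)-E\alpha(X_i)}n,\qquad Z_i=\frac{\Theta(X_i)-E\Theta(X_i)}n,\qquad Z=\sum Z_i .$$

After translating $F$ and adding a constant to it, we have

$$T=\sum\xi_i+F(Z).$$

The proofs use only that $\xi_i$ and $Z_i$ are centred functions of $X_i$. Let $\Sigma$ be the covariance operator of $Z$, and set

$$\tau=\operatorname{tr}\Sigma,\qquad\lambda=\|\Sigma\|_{\rm op},\qquad\kappa=\Big(\sum E\|Z_i\|^4\Big)^{1/2},\qquad\rho=\lambda+\kappa .$$

The second modulus of smoothness of $F$ is

$$\omega(t)=\sup\{|F(x+h)+F(x-h)-2F(x)|:\ x\in H,\ \|h\|\le t\}.$$

If $\nabla F$ is $M$-Lipschitz, then $\omega(t)\le Mt^2$.

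Let $\ell(x)=|x|^3/(1+|x|)$. Both $\ell(x)$ and $\ell(\sqrt x)$ are convex, and

$$\tfrac12x^2\min(1,|x|)\le\ell(x)\le x^2\min(1,|x|),\qquad\ell(x+y)\le4\ell(x)+4\ell(y).\tag{2}$$

For a family $a=(a_i)$ of random variables write $[\![a]\!]=(\sum Ea_i^2)^{1/2}$. The projections $\pi_i=E[T\mid X_i]-ET$ satisfy $[\![\pi]\!]\le\sigma$. We put

$$\beta=\sum E\,\ell(\pi_i/\sigma),\qquad D=\sup_u\big|P(T-ET\le\sigma u)-\Phi(u)\big| .$$

Thus $\beta\le\sum E|\pi_i|^3/\sigma^3$, and $\beta\to0$ is equivalent to Lindeberg's condition for the $\pi_i/\sigma$.

## §1. Preliminary lemmas

In this section $Y$ ranges over centred random vectors of $H$ taking finitely many values. The first lemma is Ilmanen's. The second is close to the theorem of Brudnyi and Kalton on affine approximation in Euclidean balls.[10]

**1.1. Lemma.** *Let $c>0$, and let $F_-\le F_+$ be functions on $H$, bounded on bounded sets, with $F_-+c\|\cdot\|^2$ convex and $F_+-c\|\cdot\|^2$ concave. Then some function $F_1$ with $F_-\le F_1\le F_+$ has a $2c$-Lipschitz gradient.*

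*Proof.* Put $F_1(x)=\inf_Y\{EF_+(x+Y)+cE\|Y\|^2\}$. The choice $Y=0$ gives $F_1\le F_+$, and Jensen's inequality gives $F_1\ge F_-$.

The function $g=F_1+c\|\cdot\|^2$ is the convex envelope of $F_++c\|\cdot\|^2$. It is locally bounded, hence continuous. The function $g-2c\|\cdot\|^2$ is an infimum of concave functions, hence concave. By the Baillon–Haddad theorem,[11] such a $g$ is differentiable and

$$\|\nabla g(x)-\nabla g(y)\|^2\le4c\,\langle\nabla g(x)-\nabla g(y),x-y\rangle .$$

This says exactly that $\nabla F_1$ is $2c$-Lipschitz. ∎

**1.2. Lemma.** *Let $F$ be bounded on bounded sets, and let $\omega(t)\le w$ with $t,w>0$. There is a function $F_1$ with $|F-F_1|\le6w$ whose gradient is $(12w/t^2)$-Lipschitz.*

*Proof.* Take $t=w=1$. Since $\omega(m)\le m^2\omega(1)$ for integers $m\ge1$,

$$|F(x+h)+F(x-h)-2F(x)|\le2(1+\|h\|^2).\tag{3}$$

Fix $x$. Summing second differences along a segment gives $|F(x+y)-F(x)|\le C_x(1+\|y\|^2)$. Hence $\phi(Y)=EF(x+Y)-F(x)$ has a finite supremum $B$, in absolute value, over $E\|Y\|^2\le v$.

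Let $\bar Y$ be the mean of four independent copies of such a $Y$. Two applications of (3) give $|\phi(Y)-\phi(\bar Y)|\le2(1+v)$, and a third gives $|\phi(\bar Y)-\frac12\phi(2\bar Y)|\le1+v$. Since $E\|2\bar Y\|^2\le v$, we get $B\le B/2+3(1+v)$. Therefore

$$|EF(x+Y)-F(x)|\le6(1+E\|Y\|^2).$$

Now apply Lemma 1.1, with $c=6$, to

$$F_-(x)=\inf_Y\{EF(x+Y)+6E\|Y\|^2\},\qquad F_+(x)=\sup_Y\{EF(x+Y)-6E\|Y\|^2\}.$$

These satisfy $F-6\le F_-\le F\le F_+\le F+6$. ∎

---

[10] P. Bernard, *Lasry–Lions regularization and a lemma of Ilmanen*, Rend. Semin. Mat. Univ. Padova 124 (2010); Yu. Brudnyi and N. Kalton, Constr. Approx. 16 (2000).

[11] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Theorem 18.15.

## §2. Some inequalities concerning independent trials

**2.1.** Let $X_i'$ and $X_i''$ be independent copies of $X_i$. Primes on other letters have the corresponding meaning. Put $\Xi_i=(X_i,X_i')$, and let $E_i$ denote integration over $\Xi_i$. A star indicates that $\Xi_i$ has been replaced by a further independent copy. Set

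$$\hat Z_i=Z_i-Z_i',\qquad m_i=\|Z_i\|+\|Z_i'\|+(E\|Z_i\|^4)^{1/4},\qquad L^2=\sup_{\|z\|\le1}\sum\langle z,\hat Z_i\rangle^2 .$$

Then

$$Em_i\le3m_i,\qquad[\![m^2]\!]\le9\kappa,\qquad|L^2|_2\le4\rho.\tag{4}$$

For the last bound, $L^2$ is the norm of $\sum\hat Z_i\otimes\hat Z_i$. This operator has mean $2\Sigma$, and its variance in Hilbert–Schmidt norm is at most $16\kappa^2$.

For $A\subset N=\{1,\dots,n\}$ write $Z_A=\sum_{i\in A}Z_i$ and $X_A=(X_i)_{i\in A}$. Passing to a subfamily does not increase $\rho$.

We use the Efron–Stein inequality in the form $\operatorname{Var}Y\le\sum E(Y^i-Y)_+^2$, where $Y^i$ is obtained by resampling the $i$-th independent argument of $Y$. Its use for convex functions, and the use of infimal convolution in concentration, are classical.[12]

**2.2. Lemma.** *If $\phi:H\to\mathbb R$ is 1-Lipschitz, then $|\phi(Z_A)-E\phi(Z_A)|_4\le C\sqrt\rho$.*

*Proof.* We may take $A=N$ and $\rho>0$. Put

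$$Y=\inf_y\{\phi(y)+\|Z-y\|^2/\sqrt\rho\}.$$

This is a 1-Lipschitz function of $Z$, and $|Y-\phi(Z)|\le\sqrt\rho$. The infimum may be restricted to $\|Z-y\|\le\sqrt\rho$.

Let $d_i=(Y^i-Y)_+$, so that $d_i\le\|\hat Z_i\|$. Replacing $Z$ by $Z-\hat Z_i$ increases the expression in braces by at most $(2|\langle Z-y,\hat Z_i\rangle|+\|\hat Z_i\|^2)/\sqrt\rho$. Using the same minimizing sequence of points $y$ for all $i$, we obtain

$$U:=\sum d_i^2\le8L^2+2\sum\min\big(\|\hat Z_i\|^4/\rho,\ \|\hat Z_i\|^2\big).$$

The last sum has mean at most $16\kappa^2/\rho$ and variance at most $16\kappa^2$. So $|U|_2\le C\rho$, and $Y_0=Y-EY$ has $EY_0^2\le C\rho$.

For $R=Y_0|Y_0|$ we have $(R^i-R)_+\le2|Y_0|d_i+d_i^2$. Hence

$$EY_0^4=\operatorname{Var}R+(ER)^2\le8|Y_0|_4^2\,|U|_2+32\kappa^2+C\rho^2 .$$

As $|Y_0|_4$ is finite, $|Y_0|_4^2\le C\rho$. ∎

**2.3.** Let $G:H\to H$ be 1-Lipschitz with $EG(Z)=0$. Put

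$$g_A=E[G(Z)\mid X_A]=G_A(Z_A),\qquad y_i^A=\langle g_A,\hat Z_i\rangle ,$$

where $G_A(x)=EG(x+Z_{N\setminus A})$ is again 1-Lipschitz. The Lipschitz property and Lemma 2.2 give, for fixed $z\in H$,

$$\|g_A-g_{A\setminus i}\|\le m_i,\qquad|\langle g_A,z\rangle|_4\le C\sqrt\rho\,\|z\|.\tag{5}$$

**Lemma.** *Let $A\subset B$, and let each $a_i$ be a function of $\Xi_i$ and $(\Xi_j)_{j\in A}$. Then*

$$E\Big|\sum a_i(y_i^B-y_i^A)\Big|\le C\rho\,[\![a]\!].$$

*Proof.* Suppose first that $A$ is empty, so that $y_i^A=0$, and let $[\![a]\!]=1$. By (4), $\sum E|a_i|m_i^2\le9\kappa$. Since $g_{B\setminus i}$ is independent of $\Xi_i$, (5) gives

$$E\big[|y_i^B|\ \big|\ \Xi_i\big]\le m_i^2+C\sqrt\rho\,m_i .$$

So the terms with $m_i^2>\rho$ contribute at most $C\kappa$.

The other terms add up to $\langle g_B,\sum w_i\rangle$, where $w_i=a_i\hat Z_i1\{m_i^2\le\rho\}$. Testing against unit vectors shows that $\|\sum Ew_i\|\le\sqrt{2\lambda}$. By (5), the means $Ew_i$ therefore contribute at most $C\rho$.

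Put $w_i^0=w_i-Ew_i$ and $\gamma_i=E(m_i\|w_i^0\|)$. By (4), $\gamma_i\le4E|a_i|m_i^2$, so $\sum\gamma_i\le36\kappa$. At a cost of $\sum\gamma_i$ we may replace $\langle g_B,w_i^0\rangle$ by

$$U_i=\langle g_{B\setminus i},w_i^0\rangle .$$

We have $E_iU_i=0$ and $EU_i^2\le C\rho E\|w_i\|^2\le C\rho^2Ea_i^2$. For $j\ne i$ we have $|U_i-E_jU_i|\le m_j\|w_i^0\|$, whence

$$|EU_iU_j|=\big|E(U_i-E_jU_i)(U_j-E_iU_j)\big|\le\gamma_i\gamma_j .$$

Thus $E(\sum U_i)^2\le C\rho^2$, which settles this case.

For general $A$, condition on $(\Xi_j)_{j\in A}$. The sum over $i\notin A$ is covered by the first case, applied to $(Z_i)_{i\notin A}$ and to the map $x\mapsto G(Z_A+x)-g_A$. The sum over $i\in A$ is $\langle g_B-g_A,z\rangle$, where $z=\sum_{i\in A}a_i\hat Z_i$ is now fixed. By Lemma 2.2 its conditional absolute mean is at most $C\sqrt\rho\,\|z\|$. Finally, $E\|z\|\le|L|_2[\![a]\!]\le2\sqrt\rho\,[\![a]\!]$. ∎

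**2.4. Lemma.** *Let $\rho\le1$. Let $b_i(\Xi_i,s)$ be 1-Lipschitz in the real variable $s$, and put $\theta_i=b_i(\Xi_i,0)$ and $Q=\sum b_i(\Xi_i,y_i^A)^2$. If $[\![\theta^2]\!]<\infty$, then*

$$E|Q-EQ|\le C(1+EQ)^{1/2}\big(\rho+[\![\theta^2]\!]\big).$$

*Proof.* The random function

$$\Psi(y)=\Big(1+\sum b_i\big(\Xi_i,\langle G_A(y),\hat Z_i\rangle\big)^2\Big)^{1/2}$$

is $L$-Lipschitz, and $\Psi(Z_A)=\sqrt{1+Q}$. Put $Y=\inf_y\{\Psi(y)+\|Z_A-y\|^2\}$. Then $|Y-\sqrt{1+Q}|\le L^2$, and the infimum may be restricted to $\|Z_A-y\|\le L$.

Take such a $y$ and replace $\Xi_i$ by $\Xi_i^*$. Since $\Psi\ge1$, the term $\Psi(y)$ increases by at most

$$\big(|\theta_i^*|+|\langle g_A,\hat Z_i^*\rangle|+L\|\hat Z_i^*\|\big)^2 .$$

The term $\|Z_A-y\|^2$ increases by at most $2|\langle Z_A-y,Z_i-Z_i^*\rangle|+\|Z_i-Z_i^*\|^2$. Along a minimizing sequence we obtain

$$\sum(Y^i-Y)_+^2\le C\sum\Big((\theta_i^*)^4+\langle g_A,\hat Z_i^*\rangle^4+L^4\|\hat Z_i^*\|^4+\|Z_i-Z_i^*\|^4\Big)+CL^2\tilde L^2 .$$

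Here $\tilde L$ is formed from the $Z_i-Z_i^*$ and has the law of $L$. The starred variables are independent of $g_A$ and $L$. By (4) and (5), the right side has mean at most $C([\![\theta^2]\!]^2+\rho^2)$.

The same bound therefore holds for the variance of $R=\sqrt{1+Q}$. If $R'$ is an independent copy of $R$, then $E|Q-EQ|\le|R-R'|_2\,|R+R'|_2$, and the lemma follows. ∎

---

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Chapter 3; B. Maurey, Geom. Funct. Anal. 1 (1991).

## §3. Case of a Lipschitz gradient

### 3.1. Theorem

*Let $\nabla F$ be $M$-Lipschitz with $M>0$, and let $[\![\xi]\!]<\infty$, $\kappa<\infty$, $\sigma>0$. Then*

$$D\le C(\beta+M\rho/\sigma).$$

*If, along a sequence, $M\rho/\sigma$, $\max_i|\pi_i|_2/\sigma$ and $D$ tend to zero, then $\beta\to0$.*

### 3.2. Proof

**3.2.1.** Replace $T$ by $W=(T-ET)/\sigma$ and $Z_i$ by $\sqrt{M/\sigma}\,Z_i$, rescaling $F$ accordingly. Transfer $\langle E\nabla F(Z),Z\rangle$ to the linear part. We then have

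$$W=\sum\zeta_i+F(Z),\qquad EW=0,\qquad EW^2=1 ,$$

where $\zeta_i$ is a centred function of $X_i$, and $G=\nabla F$ is 1-Lipschitz with $EG(Z)=0$. The new $\rho$ is the former $M\rho/\sigma$. We may assume $\rho\le1$.

Let $W^i$ be $W$ with $X_i$ replaced by $X_i'$. Put $\hat\zeta_i=\zeta_i-\zeta_i'$ and

$$\Delta_i=W-W^i=\hat\zeta_i+e_i,\qquad\Delta_i^A=E[\Delta_i\mid X_A,\Xi_i]=\hat\zeta_i+e_i^A .$$

Note that $e_i=e_i^N$. Taylor's formula gives $|e_i-y_i^N|\le m_i^2/2$. Conditioning and using (5), we get

$$|e_i^A-y_i^A|\le2m_i^2,\qquad|e_i^A-\langle g_{A\setminus i},\hat Z_i\rangle|\le2m_i^2.\tag{6}$$

Since $\pi_i-\zeta_i=E[e_i^\emptyset\mid X_i]$, it follows that

$$[\![\pi-\zeta]\!]\le18\kappa.\tag{7}$$

In particular $[\![\zeta]\!]\le C$. By (2), the quantity $\beta_0=\sum E\ell(\zeta_i)$ satisfies $\beta_0\le4\beta+C\rho^2$ and $\beta\le4\beta_0+C\rho^2$.

Let $\operatorname{Av}$ denote the average over $A\subset N$ with weights $p(A)=\int_0^1t^{|A|}(1-t)^{n-|A|}dt$. For Lipschitz $h$, Chatterjee's identity reads

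$$2E[Wh(W)]=\operatorname{Av}\sum E\big[\Delta_i^A\,(h(W)-h(W^i))\big].\tag{8}$$

To check it, reveal the observations in some order, and let $A$ be the set of predecessors of $i$. The corresponding martingale difference $d_i$ of $W$ satisfies $\Delta_i^A=d_i-d_i'$ and $E[d_i'h(W)]=0$. Exchanging $X_i$ and $X_i'$ shows that the $i$-th expectation in (8) equals $2E[d_ih(W)]$. In a uniformly random order, a given $A\not\ni i$ occurs with probability $p(A)+p(A\cup i)$, and $\Delta_i^A=\Delta_i^{A\cup i}$. This proves (8).

Taking $h(x)=x$ gives

$$\operatorname{Av}\sum E\Delta_i^A\Delta_i=\operatorname{Av}[\![\Delta^A]\!]^2=2.\tag{9}$$

So $v_A=1+[\![\Delta^A]\!]$ has average at most 3. Also $[\![e^A]\!]+[\![y^A]\!]\le Cv_A$.

Fix $\eta>0$ with $\rho\le\eta\le1$. Put $\chi_i=1\{|\hat\zeta_i|\le\eta\}$, $\bar\chi_i=1-\chi_i$, and

$$\delta_i=\int_0^1h'(W-s\Delta_i)\,ds-h'(W),\qquad\Gamma_A=\sum\big(\Delta_i^A\Delta_i-\bar\chi_i\hat\zeta_i^2\big).$$

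By (8) and (9),

$$2E[Wh(W)-h'(W)]=\operatorname{Av}(I_1+I_2+I_3),\tag{10}$$

where

$$I_1=\operatorname{Cov}(\Gamma_A,h'(W)),\qquad I_2=\sum E\,\chi_i\Delta_i^A\Delta_i\delta_i,$$

$$I_3=\sum E\,\bar\chi_i\Big[\Delta_i^A\Delta_i\delta_i+\hat\zeta_i^2\big(h'(W)-Eh'(W)\big)\Big].$$

Take for $h$ the bounded solution of Stein's equation $h'(x)=xh(x)+1\{x\le u\}-\Phi(u)$, with $h'$ defined everywhere by this formula. It is known[13] that $|h'|\le1$, that $xh(x)$ is increasing and bounded by 1 in absolute value, and that

$$|(x+t)h(x+t)-xh(x)|\le(1+|x|)|t|.$$

We shall prove two propositions:

1) $|I_1|+|I_2|\le C\eta v_A$;

2) $|I_3|\le C(\rho^2+\beta_0+D\beta_0/\eta)$.

With (10) they give $D\le C_0(\eta+\beta_0+D\beta_0/\eta)$ for an absolute $C_0$. Choose $\eta=\rho+2C_0\beta_0$; if this exceeds 1 there is nothing to prove. The last term is then at most $D/2$, and the bound of the theorem follows.

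**3.2.2.** ***Proof of the first proposition***

We have

$$\Gamma_A=\sum\chi_i\hat\zeta_i^2+\sum\hat\zeta_i(e_i+e_i^A)+\sum e_i^A(e_i-y_i^A)+\sum(e_i^A-y_i^A)y_i^A+\sum(y_i^A)^2 .$$

The first sum has variance at most $C\eta^2$. For the second, use (6) and Lemma 2.3 with the pairs $\emptyset\subset N$ and $\emptyset\subset A$. For the third, use (6) and the same lemma with $A\subset N$. For the fourth, use (6) and the Cauchy–Schwarz inequality. These three sums have absolute mean at most $C\rho v_A$. Lemma 2.4 applies to the fifth. Altogether

$$E|\Gamma_A-E\Gamma_A|\le C\eta v_A,\tag{11}$$

which bounds $I_1$.

Next put $\tilde\Gamma_A=\sum\chi_i|\Delta_i^A|\Delta_i$. Its $i$-th term changes sign when $X_i$ and $X_i'$ are exchanged, so $E\tilde\Gamma_A=0$. With $b_i=\chi_i(\hat\zeta_i+y_i^A)$,

$$\tilde\Gamma_A=\sum\chi_i|\Delta_i^A|(e_i-y_i^A)+\sum\big(\chi_i|\Delta_i^A|-|b_i|\big)b_i+\sum(b_i)_+^2-\sum(b_i)_-^2 .$$

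The first two sums have absolute mean at most $C\rho v_A$, as above. Lemma 2.4 applies to the last two, with $[\![\theta^2]\!]\le\eta[\![\hat\zeta]\!]\le C\eta$. Hence $E|\tilde\Gamma_A|\le C\eta v_A$.

Now $h'=k_1-k_2$, with $k_1,k_2$ nondecreasing and bounded by 1 in absolute value. For $k=k_1+k_2$ we have $|\Delta_i\delta_i|\le\Delta_i(k(W)-k(W^i))$. The same exchange of variables gives

$$|I_2|\le\sum E\,\chi_i|\Delta_i^A|\Delta_i\big(k(W)-k(W^i)\big)=2E[\tilde\Gamma_Ak(W)]\le C\eta v_A .$$

**3.2.3.** ***Proof of the second proposition***

Put $O_i=E_iW$ and $\nu_i=F(Z)-E_iF(Z)$. Let $\nu_i'$ and $\nu_i''$ result from replacing $X_i$ by $X_i'$ and by $X_i''$. Then

$$W=O_i+\zeta_i+\nu_i,\qquad W^i=O_i+\zeta_i'+\nu_i' .$$

The variable $O_i+\zeta_i''+\nu_i''$ has the law of $W$ and is independent of $\Xi_i$. In the $i$-th term of $I_3$ we may therefore replace $Eh'(W)$ by the value of $h'$ at this variable. Set

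$$t_i=|\zeta_i|+|\zeta_i'|+|\zeta_i''|+|\zeta_i|_2,\qquad r_i=|\nu_i|+|\nu_i'|+|\nu_i''|+(E_i\nu_i^2)^{1/2}+|e_i^A| .$$

By (2) and Jensen's inequality, $\sum E\ell(t_i)\le C\beta_0$. There are also nonnegative variables $p_i,q_i$ such that

$$r_i\le p_i+q_i,\qquad\sum Ep_i^4\le C\rho^4,\qquad\sum Eq_i^2\le C\rho^2.\tag{12}$$

Indeed, $|e_i^A|$ and $|e_i|$ have bounds of this kind by (5) and the second inequality of (6). Such bounds pass to $\nu_i=E[e_i\mid X_N]$, to its copies and to $(E_i\nu_i^2)^{1/2}$, by the inequalities of Jensen and Minkowski. Separating the cases $p_i\le q_i$ and $p_i>q_i$, we deduce

$$\sum Er_i^21\{r_i>\rho\}\le C\rho^2.\tag{13}$$

The $i$-th integrand vanishes unless $t_i>\eta$. Its absolute value is at most $2(t_i+r_i)^2$ times the oscillation of $h'$ on the interval of centre $O_i$ and radius $t_i+r_i$. By (13), the events $r_i>t_i$ contribute at most $C\rho^2$ in all.

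When $r_i\le t_i$, the variable $\varsigma_i=(E_i(W-O_i)^2)^{1/2}$ is at most $2t_i$. The integrand is then bounded by

$$Ct_i^2\,1\{t_i>\eta\}\Big[(1+|O_i|)\min(1,t_i)+1\{|O_i-u|\le2t_i,\ \varsigma_i\le2t_i\}\Big].$$

The pair $(O_i,\varsigma_i)$ is independent of $t_i$, and $E|O_i|\le1$. For fixed $t>0$, Chebyshev's inequality, applied conditionally on $X_{N\setminus i}$, gives

$$P(|O_i-u|\le2t,\ \varsigma_i\le2t)\le\tfrac43P(|W-u|\le6t)\le C\big(\min(1,t)+D\big).$$

The remaining contribution is thus at most

$$C\sum E\ell(t_i)+CD\sum Et_i^21\{t_i>\eta\}\le C\beta_0+CD\beta_0/\eta .$$

**3.2.4.** ***Proof of the converse***

Suppose that $\rho$, $\max_i|\pi_i|_2$ and $D$ tend to zero. Fix $\eta\in(0,1]$ and take $h=\sin$ in (10). The left side tends to zero, because $W$ is asymptotically normal and $EW^2=1$.

By (11), $|I_1|\le C\eta v_A$. Since $|\delta_i|\le\min(2,|\Delta_i|)$, we have $\chi_i|\Delta_i\delta_i|\le C(\chi_i\hat\zeta_i^2+p_i^2+q_i)$. So (12) and the Cauchy–Schwarz inequality give $|I_2|\le C\eta v_A$.

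The bracket in the definition of $I_3$ differs from

$$\hat\zeta_i\big[\sin(O_i+\zeta_i)-\sin(O_i+\zeta_i')\big]-\hat\zeta_i^2\,E\cos W$$

by at most $Cr_i(|\hat\zeta_i|+r_i)$. The total error tends to zero, since (13) gives $\sum E\bar\chi_ir_i^2\le C\rho^2/\eta^2$.

Moreover $|W-O_i|_2\le|\pi_i|_2+C\rho$. Hence $E\cos O_i\to e^{-1/2}$ and $E\sin O_i\to0$, uniformly in $i$. As $O_i$ is independent of $\Xi_i$, we obtain, uniformly in $A$,

$$I_3=-e^{-1/2}\sum E\,\bar\chi_i\big[\hat\zeta_i^2-\hat\zeta_i(\sin\zeta_i-\sin\zeta_i')\big]+o(1).$$

With $x=\hat\zeta_i$, this bracket is at least $x^2-2|x\sin(x/2)|\ge x^2\min(1,x^2)/C$. Thus (10) yields

$$\limsup\sum E\,\hat\zeta_i^2\min(1,\hat\zeta_i^2)\le C\eta .$$

Since $\eta$ is arbitrary, the sum tends to zero. By the inequalities of Jensen and Cauchy–Schwarz, $\beta_0\le\sum E\ell(\hat\zeta_i)\to0$. Hence $\beta\to0$. ∎

### 3.3. Remark on the variance

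Return to the original scale, and put

$$\zeta_i=\xi_i+\langle E\nabla F(Z),Z_i\rangle,\qquad g_A=E[\nabla F(Z)\mid X_A]-E\nabla F(Z),$$

$$\tilde\sigma^2=\sum E\zeta_i^2+\operatorname{Av}E\langle\Sigma g_A,g_A\rangle .$$

Then

$$|\sigma-\tilde\sigma|\le CM\kappa,\qquad[\![\pi-\zeta]\!]\le18M\kappa.\tag{14}$$

Indeed, take $M=1$. Formulas (6)–(8) use neither $\sigma=1$ nor $\rho\le1$, and they give $2\sigma^2=\operatorname{Av}[\![\Delta^A]\!]^2$. By (6), $\Delta_i^A$ is within $2m_i^2$ of a variable with the law of $\hat\zeta_i^*+\langle g_{A\setminus i},\hat Z_i^*\rangle$. The latter is within $m_im_i^*$ of $\hat\zeta_i^*+\langle g_A,\hat Z_i^*\rangle$. The second moments of these last variables, summed over $i$ and averaged over $A$, give $2\tilde\sigma^2$. Minkowski's inequality concludes.

## §4. Twice differentiable statistical functions

**4.1.** We now show that the functionals of von Mises and Garti have the form (1). Let $J$ be a convex set of distributions containing $V_n$ and, almost surely, $S_n$. Let $\Theta$ be integrable for every member of $J$, and put $x_V=\int\Theta\,d(V-V_n)$. Consider two conditions on $f:J\to\mathbb R$.

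a) There is a function $\alpha=f'\{V_n,\cdot\}$ such that, for each $V\in J$, the derivative of $f\{V_n+t(V-V_n)\}$ at $t=0$ is $\int\alpha\,d(V-V_n)$.

b) For all $U,V\in J$, the function $f\{U+t(V-U)\}$ is twice differentiable on $[0,1]$, with second derivative at most $\|x_V-x_U\|^2$ in absolute value.

Garti's norm corresponds to $H=L^2(\psi\,dx)$ and $\Theta(y)=1\{y\le\cdot\}-V_n(\cdot)$. In that case

$$\int\|\Theta\|^2dV_n=\int\psi V_n(1-V_n)\,dx,\qquad\tau\le\frac1n\int\psi V_n(1-V_n)\,dx.\tag{15}$$

When this integral is finite, one may reduce $J$ to the convex hull of $V_n$ and of the $S_n$ for which all $\Theta(X_i)$ lie in $H$. Garti states b) only for the directions $S_n-V_n$. We require it for all differences of members of $J$.

**4.2. Lemma.** *Under a) and b), there is a function $F$ on $H$ with 6-Lipschitz gradient and $|F(x)|\le3\|x\|^2$, such that*

$$f\{V\}=f\{V_n\}+\int\alpha\,d(V-V_n)+F(x_V)\qquad(V\in J).$$

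*Proof.* Subtracting the first two terms, assume that $f$ and its derivative vanish at $V_n$.

Let $K$ be the convex hull of finitely many members of $J$, including $V_n$. On $K$ the function $f+\frac12\|x_V\|^2$ is convex and $f-\frac12\|x_V\|^2$ is concave. Mollify $f$ in the relative interior of $K$. The resulting Hessians lie between the quadratic forms $\pm\|\int\Theta\,d\mu\|^2$. Polarization and passage to the limit show that $f$ has a differential there, with

$$|(df_U-df_V)(\mu)|\le\|x_U-x_V\|\,\Big\|\int\Theta\,d\mu\Big\|$$

for $\mu$ in the span of $K-K$.

Hence $f$ and $df$ extend continuously from the relative interior to $K$. The extension agrees with $f$, which is continuous on segments. The extended $df$ gives the derivatives along segments, so it is consistent when $K$ is enlarged.

As $df_{V_n}=0$, the form $df_U$ is represented by a vector $G(U)$ in the closed span of the $x_V$, and $\|G(U)-G(V)\|\le\|x_U-x_V\|$. Put $P_U(x)=f\{U\}+\langle G(U),x-x_U\rangle$. By b) and Taylor's formula,

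$$P_V(x)-P_U(x)\le\tfrac12\|x_V-x_U\|^2+\|x_V-x_U\|\,\|x-x_V\|\le3\|x-x_V\|^2+3\|x-x_U\|^2 .$$

Consequently the functions

$$F_-(x)=\sup_V\{P_V(x)-3\|x-x_V\|^2\},\qquad F_+(x)=\inf_U\{P_U(x)+3\|x-x_U\|^2\}$$

satisfy $-3\|x\|^2\le F_-\le F_+\le3\|x\|^2$, and both equal $f\{V\}$ at $x_V$. Apply Lemma 1.1. ∎

The last step is a form of the extension theorem of Wells.[14]

---

[13] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Lemma 2.3. Bounding a concentration probability by the unknown distance, as in 3.2.3, is an idea used by E. Bolthausen, Z. Wahrsch. Verw. Gebiete 66 (1984).

[14] J. C. Wells, J. Differential Geom. 8 (1973). For the approach by convex envelopes, see D. Azagra, E. Le Gruyer and C. Mudarra, J. Funct. Anal. 274 (2018).

## §5. The general theorem

### 5.1. Theorem

*Let $X_1,\dots,X_n$ be independent, and let $T=f\{S_n\}$ be a statistic of the form (1) such that:*

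1) *$E\alpha(X_i)^2$ and $E\|\Theta(X_i)\|^4$ are finite for every $i$;*

2) *$F$ is a Borel function on $H$, bounded on bounded sets, with $\omega(\sqrt{\lambda+\kappa})<\infty$;*

3) *$T$ is not almost surely constant.*

*Then $\sigma$ is finite and, with an absolute constant $C$,*

$$\sup_u\Big|P\Big(\frac{T-ET}\sigma\le u\Big)-\Phi(u)\Big|\le C\Big(\beta+\frac{\omega(\sqrt{\lambda+\kappa})}\sigma\Big).$$

*Along any sequence with $\omega(\sqrt{\lambda+\kappa})/\sigma\to0$ and $\max_iE\pi_i^2/\sigma^2\to0$, the law of $(T-ET)/\sigma$ tends to the standard Gaussian law if and only if $\beta\to0$.*

### 5.2. Proof

If $\rho=0$, then $F(Z)$ is constant and Theorem 3.1 applies. Otherwise let $w$ be any positive number with $w\ge\omega(\sqrt\rho)$. Apply Lemma 1.2 with $t=\sqrt\rho$, and put $T_1=\sum\xi_i+F_1(Z)$. Mark by the index 1 the quantities attached to $T_1$.

Since $|T-T_1|\le6w$, the variable $T$ is square integrable, and

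$$|ET-ET_1|\le6w,\qquad|\sigma-\sigma_1|\le6w,\qquad[\![\pi-\pi^{(1)}]\!]\le6w .$$

We may assume $w\le\sigma/12$. For $\frac12\le a\le2$ one has $\sup_u|\Phi(au+b)-\Phi(u)|\le C(|a-1|+|b|)$. Together with (2), this gives

$$|D-D_1|\le Cw/\sigma,\qquad\beta_1\le C(\beta+w^2/\sigma^2),\qquad\beta\le C(\beta_1+w^2/\sigma^2).$$

Theorem 3.1 applies to $T_1$ with $M\rho=12w$. The bound follows on letting $w$ decrease to $\omega(\sqrt\rho)$. The converse follows on choosing $w$ so that $w/\sigma\to0$. ∎

### 5.3. Remarks on Garti's conditions

By Lemma 4.2, a functional satisfying a), b) and conditions 1), 3) of the theorem obeys

$$D\le C\big(\beta+(\lambda+\kappa)/\sigma\big).$$

There is no condition on $\tau$, and the first derivative is allowed to vanish. The next statement dispenses with fourth moments and restores Garti's norming constant.

**Corollary.** *Assume a) and b), with $\tau<\infty$ and $0<\sigma_0=s_n/n<\infty$. Suppose that the $\xi_i/\sigma_0$ satisfy Lindeberg's condition, and that*

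$$\lambda\tau/\sigma_0^2\to0,\qquad\varepsilon:=\sum E\min(1,\|Z_i\|^4/\sigma_0^2)\to0.\tag{16}$$

*Then $(f\{S_n\}-b_n)/\sigma_0$ is asymptotically standard normal, for constants $b_n$ with $|b_n-f\{V_n\}|\le6\tau$.*

*Proof.* Divide $f$ by $\sigma_0$ and $\Theta$ by $\sqrt{\sigma_0}$, so that $\sigma_0=1$. Put $\tilde Z=\sum Z_i1\{\|Z_i\|\le1\}$. Then $P(\tilde Z\ne Z)\le\varepsilon$ and $\|E\tilde Z\|^2\le\tau\varepsilon$. For large $n$ we thus have $E\|\tilde Z\|^2\le2\tau$.

Take $F$ from Lemma 4.2, and consider $\sum\xi_i+F(\tilde Z)$. After centring the truncated vectors, its parameter $\rho$ is at most $\sqrt{\lambda\tau}+4\sqrt\varepsilon\to0$.

Since $E\|\nabla F(\tilde Z)\|^2\le72\tau$, both $[\![\zeta-\xi]\!]^2$ and the second term of $\tilde\sigma^2$ are at most $72\lambda\tau$. By (14) and (2), $\sigma\to1$ and $\beta\to0$. Theorem 3.1 gives the result with $b_n=f\{V_n\}+EF(\tilde Z)$. ∎

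By (15), Garti's integral condition implies $\tau/\sigma_0\to0$. This implies (16), because $\lambda\le\tau$ and $\varepsilon\le\tau/\sigma_0$. It also allows $b_n$ to be replaced by $f\{V_n\}$, which is his conclusion.

### 5.4. Case of functions of many moments

Let the $X_i$ be identically distributed, and let $Y_i=\Theta(X_i)\in\mathbb R^d$ have mean zero and identity covariance. Suppose $E\|Y_1\|^4\le Kd^2$, where $K\ge1$. Take $T=F(\bar Y)$, with $\bar Y$ the sample mean. Then

$$\tau=d/n,\qquad\lambda=1/n,\qquad\kappa\le\sqrt K\,d/n^{3/2}.$$

**5.4.1.** ***The exact order of the error***

For $1<a\le2$ put

$$r=\big(n^{-1}+d\,n^{-3/2}\big)^{1/2},\qquad\delta=\min(1,\sqrt n\,r^a).$$

**Proposition.** *Suppose that $F$ is Borel and bounded on bounded sets, that $\omega(t)\le t^a$ for all $t$, that $\sigma^2\ge1/(Kn)$, and that $E|\pi_1|^3\le K(E\pi_1^2)^{3/2}$. Then $D\le C_K\delta$, where $C_K$ depends only on $K$.*

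*Conversely, for all $n$, $d$ and $a$, there is an example satisfying these conditions with $K=1$ in which the law of $T$ is at Kolmogorov distance at least $\delta/C$ from every normal law.*

The Gaussian limit therefore holds uniformly over this class exactly when $d=o(n^{3/2-1/a})$. For $a=2$ we have $\delta=\min(1,n^{-1/2}+d/n)$.

*Proof.* We have $\beta\le K/\sqrt n\le K\sqrt n\,r^a$, so the upper bound follows from Theorem 5.1.

For the lower bound, let $Y_1$ be uniform on the $2d$ points obtained by multiplying the basis vectors by $\pm\sqrt d$. Put $\Lambda(x)=\sqrt{n/d}\,(x_1+\dots+x_d)$. Then $B=\Lambda(\bar Y)$ is a normalized sum of $n$ independent signs, and $\bar Y$ lies in the lattice $\mathcal L=(\sqrt d/n)\mathbb Z^d$. Let $\varphi(s)=\sin^2(\pi s/2)$.

We construct $F_0:\mathbb R^d\to[0,1]$, equal to $\varphi\circ\Lambda$ on $\mathcal L$, with $(16/r^2)$-Lipschitz gradient. If $d\le\sqrt n$, take $F_0=\varphi\circ\Lambda$. If $d>\sqrt n$, the inequality $|j|\le j^2$ for integers gives, for $y,y'\in\mathcal L$,

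$$|\varphi(\Lambda y)-\varphi(\Lambda y')|\le2\,\frac{n^{3/2}}d\,\|y-y'\|^2\le\frac4{r^2}\|y-y'\|^2 .$$

Lemma 1.1, with $c=8/r^2$, then supplies $F_0$ between

$$\max\Big(0,\sup_{y\in\mathcal L}\{\varphi(\Lambda y)-c\|x-y\|^2\}\Big)\quad\text{and}\quad\min\Big(1,\inf_{y\in\mathcal L}\{\varphi(\Lambda y)+c\|x-y\|^2\}\Big).$$

Put $\epsilon=\delta/16$ and $F=(\Lambda+\epsilon F_0)/\sqrt n$. Then $\omega(t)\le r^a\min(1,t^2/r^2)\le t^a$, and

$$\sqrt n\,T=B+\epsilon\varphi(B).$$

Since $\varphi$ is even, $n\sigma^2\ge1$. The projection $\pi_1$ is a multiple of a random sign. All the conditions thus hold with $K=1$.

The map $s\mapsto s+\epsilon\varphi(s)$ is increasing. By the classical Berry–Esseen theorem, the distribution function of $\sqrt n\,T$ takes at $-1+\epsilon$, $0$, $1+\epsilon$ the values $\Phi(-1)$, $\Phi(0)$, $\Phi(1)$, up to $C/\sqrt n$.

Suppose it is within $D'$ of a normal distribution function. If $D'+n^{-1/2}$ is below a small absolute constant, applying $\Phi^{-1}$ at these three points gives

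$$\frac{1+\epsilon}{1-\epsilon}\le1+C(D'+n^{-1/2}).$$

So in every case $\epsilon\le C(D'+n^{-1/2})$. The largest atom of $B$ gives $n^{-1/2}\le CD'$. Hence $\delta\le CD'$. ∎

The cases $d\ll\sqrt n$ and $d\gg\sqrt n$ show, respectively, that neither $\lambda$ nor $\kappa$ can be dropped from Theorem 5.1.

**5.4.2.** ***Strongly convex functions***

**Proposition.** *Suppose that $E\langle z,Y_1\rangle^4\le K\|z\|^4$ for all $z$, that $\nabla F$ is 1-Lipschitz, and that $F-\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma>0$. If $\sigma>0$, then*

$$D\le C_{K,\gamma}\big(d^{-1/2}+\sqrt{d/n}\big).$$

*Proof.* Averaging preserves the strong monotonicity of $\nabla F$. In the notation of 3.3, comparison of two independent copies of $Z_A$ therefore gives

$$E\|g_A\|^2\ge\gamma^2E\|Z_A\|^2=\gamma^2|A|d/n^2 .$$

As $\operatorname{Av}|A|=n/2$, we get $\tilde\sigma^2\ge[\![\zeta]\!]^2+\gamma^2d/(2n^2)$.

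We may assume that $d/n$ is small in terms of $K$ and $\gamma$. Then (14) gives $\sigma\ge\tilde\sigma/2$, so $\rho/\sigma\le C_{K,\gamma}(d^{-1/2}+\sqrt{d/n})$. Each $\zeta_i$ is the same linear form in $Y_i$. Hence (2) and (14) give $\beta\le C_{K,\gamma}(n^{-1/2}+d/n)$. Apply Theorem 3.1. ∎

No condition is placed here on $\nabla F(0)$. When $d\to\infty$ and $d/n\to0$, with $K$ and $\gamma$ fixed, all these statistical functions are asymptotically Gaussian, including those whose first derivative vanishes.
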